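# Fully Dynamic Facility Location in Small Space: Tight Bounds for Estimating the Cost in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed to estimate the optimal cost of uniform facility location in one pass over a stream of point insertions and deletions. On the Euclidean grid $[\Delta]^d$, with $\mathrm{poly}(d\log\Delta)$ space, Czumaj et al. obtained a constant-factor approximation in two passes and an $O(d/\log d)$-approximation in one pass. They also ruled out one-pass ratios below $1.085$. This left open whether one pass suffices for some constant factor.

We show that it does not, and we determine the trade-off. Let $N$ be the size of the underlying metric space, and let $\alpha$ exceed an absolute constant. Up to $\mathrm{polylog}\,N$ factors, the space needed for an $\alpha$-approximation is $N^{\Theta(1/\alpha)}$ in the worst metric, and $2^{\Theta(d/\alpha^2)}$ on the Euclidean grid with $\Delta\ge 2^d$. The best ratio that $\mathrm{polylog}\,N$ space can guarantee is therefore $\Theta(\log N/\log\log N)$ over all metrics, and $\Theta(\sqrt{d/\log d})$ over all Euclidean grids of dimension $d$. The lower bounds apply to arbitrary randomized algorithms, even when each point is inserted at most once and all insertions precede all deletions.

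## 1 Introduction

Facility location is the clustering problem in which the number of clusters is governed by a price. Given a set $X$ of points in a metric space and an opening cost $f>0$, its optimal cost is

$$\mathrm{OPT}:=\min_{S\subseteq X}\Big(f\cdot|S|+\sum_{x\in X}\mathrm{dist}(x,S)\Big).$$

Cohen-Addad, Hjuler, Parotsidis, Saulpic and Schwiegelshohn [9] studied this problem in fully dynamic data streams over a general finite metric. They showed that a constant approximation is compatible with near-linear update time and constant amortized recourse. Their algorithm keeps every current point, and the small-space results for deletions that they survey are all Euclidean. This raises the question of what can be achieved in their model when memory is limited.

A solution may contain most of the input, so the standard goal in small space is to estimate its cost [15]. Informally, the cost counts the points that have few close neighbors. With two passes, one can sample points and then inspect their neighborhoods. With one pass and deletions, a sampled point becomes known only after its neighbors have gone by. We show that this obstacle is real, and we determine how much it costs.

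### 1.1 Our Contribution

All results concern one-pass randomized estimation of the cost, with a uniform opening cost.

- **Euclidean space.** On $[\Delta]^d$ we give an $O(\alpha)$-approximation in $2^{d/\alpha^2}\mathrm{poly}(d\log\Delta)$ bits (Theorem 2.1). We prove that an $\alpha$-approximation needs $\Omega(\alpha^{-2}2^{\Omega(d/\alpha^2)})$ bits when $\Delta\ge2^d$ (Theorem 3.1). In $\mathrm{poly}(d\log\Delta)$ space, this lowers the ratio of [10] from $O(d/\log d)$ to $O(\sqrt{d/\log d})$. It raises the lower bound from $1.085$ to a matching $\Omega(\sqrt{d/\log d})$.

- **General metrics.** In every $N$-point metric we give an $O(\alpha)$-approximation in $N^{1/\alpha}\mathrm{polylog}\,N$ bits. On a suitable $N$-point subset of $\ell_1$, an $\alpha$-approximation needs $\Omega(\alpha^{-2}N^{\Omega(1/\alpha)})$ bits. Hence the best ratio with $s$ bits is $\Theta(\log N/\log s)$, for every $s$ between a fixed power of $\log N$ and $N$.

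- **Other objectives.** The same lower bounds hold for the weight of a minimum spanning tree and for bicriteria estimation of the $k$-median cost (Corollary 4.1).

The lower bound is our main result. Together with [10], it shows that for every sufficiently large constant ratio, one pass needs space exponential in $d$ while two passes need only polynomial space. Our algorithms optimize space alone, and we make no claim about their update time.

### 1.2 Related Work

**Fully Dynamic Facility Location.** After [9], Guo et al. [13] and Bhattacharya, Lattanzi and Parotsidis [7] treated non-uniform opening costs and client reassignments. These algorithms maintain explicit solutions and store the input.

**Geometric Streams.** Indyk [15] initiated cost estimation under deletions, with ratio $O(d\log^2\Delta)$. Constant ratios are known in constant dimension [19], and ratio $1+\varepsilon$ is known in the plane [11]. The closest work to ours is by Czumaj, Filtser, Jiang, Krauthgamer, Veselý and Yang [10]. Besides the results above, they give an $O(\alpha)$-approximation in roughly $n^{1/\alpha}$ space for $n$ points, which we improve to $n^{1/\alpha^2}$. For Euclidean minimum spanning tree, Chen et al. [8] obtain a constant ratio in $n^{\varepsilon}$ space, and prove a polynomial space lower bound for ratios below $1.10$.

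**Origins of the Techniques.** Our algorithm follows [10] in subsampling points and inspecting enlarged cells, and it uses the radii of [21, 5]. For general metrics we add only ball growing [4]. The Euclidean improvement comes from asking a cell to capture each close neighbor with high probability, rather than all of them at once. This idea comes from near-neighbor search [2, 3].

Hypercontractivity is a standard tool in lower bounds for locality-sensitive hashing [23]. Our task is to apply it to an arbitrary streaming algorithm. The reductions to linear sketches in [20, 14] need very long streams or modular updates, and such reductions can fail for restricted streams [17]. We argue directly instead. As in Dark and Konrad [12], we insert a large random input and then delete most of it. One step adapts the entropy argument behind the pinning lemma [22, 25].

### 1.3 Preliminaries

A metric space $V$ of $N$ points is fixed in advance, and distances are available through an oracle. Each update inserts an absent point or deletes a present one. The stream does not depend on the algorithm's coins, and $X$ denotes the final set. An *$\alpha$-approximation* outputs a number in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$ with probability at least $2/3$. Its *space* is the number of bits it keeps between updates. Allowing centers outside $X$ changes $\mathrm{OPT}$ by a factor of at most two.

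We write $B(x,r)$ for the closed ball in $V$. We use four known facts.

- **(F1)** Consider a vector with $U$ coordinates and $\mathrm{poly}(U)$-bounded integer entries, under additive updates. With $\mathrm{polylog}(U/\varepsilon)$ bits one can sample a uniform nonzero coordinate together with its value, up to total variation error $\varepsilon$ [16]. With $\mathrm{polylog}\,U$ bits one can estimate the number of nonzero coordinates within a factor of two, with probability $0.99$ [18].
- **(F2)** If $w$ is uniform in the unit ball of $\mathbb R^d$, $u$ is a unit vector and $t\ge0$, then $\Pr[\langle w,u\rangle>t]\le e^{-dt^2/2}$. This follows from the same bound on the sphere [6].
- **(F3)** A suitably scaled random $\pm1$ matrix with $O(\log n)$ rows preserves all Euclidean distances among $n$ given points within a factor of two, with probability $0.99$ [1].
- **(F4)** Let $\mu$ be the uniform measure on $\{0,1\}^D$. Let $\nu_c$ be the law of $c$ after each bit is flipped independently with probability $\delta\le1/2$. Then every set $\Sigma$ satisfies $\mathbb E_{c\sim\mu}\,\nu_c(\Sigma)^2\le\mu(\Sigma)^{1+\delta}$. Indeed, hypercontractivity [24] gives the exponent $2/(1+(1-2\delta)^2)\ge1+\delta$.

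**Roadmap.** Section 2 gives the algorithms and Section 3 proves the lower bound. Section 4 applies the lower bound to other objectives.

## 2 Dynamic Facility Location in Small Space

This section establishes the upper bounds.

**Theorem 2.1.** *For every $\alpha\ge1$ there is a one-pass $O(\alpha)$-approximation of $\mathrm{OPT}$ that uses*

- *(a) $N^{1/\alpha}\,\mathrm{polylog}\,N$ bits in any $N$-point metric;*
- *(b) $\min(2^d,n)^{1/\alpha^2}\,\mathrm{poly}(d\log\Delta)$ bits on the Euclidean grid $[\Delta]^d$, where $n$ is a known upper bound on $|X|$.*

We first reduce the problem to building a family of cells, and then build the cells in each setting. A counter detects whether $X$ is empty, so assume it is not. For the reduction, scale distances so that $f=1$. For $x\in X$ define

$$r_x:=\min\{r>0:\ r\cdot|B(x,r)\cap X|\ge1\}\in[1/N,1].$$

The following lemma is essentially from [21, 5].

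**Lemma 2.2.** $\mathrm{OPT}/5\le\sum_{x\in X} r_x\le3\,\mathrm{OPT}$.

*Proof.* Take an optimal cluster $C$ with center $o$, and write its cost, including the opening cost, as $\lambda|C|$. At least half of $C$ lies within $2\lambda$ of $o$, and $\lambda|C|\ge1$. Hence $r_x\le\mathrm{dist}(x,o)+2\lambda$ for $x\in C$. Summing gives the upper bound.

For the lower bound, scan $X$ by increasing $r_x$, and open $x$ unless a center is already within $3r_x$. The connection cost is at most $3\sum_x r_x$, and the balls $B(x,r_x)$ of the opened points are disjoint. Every $y\in X$ in such a ball has $r_y\ge 2r_x/3$, since otherwise the center that served $y$ would have blocked $x$. So the radii in each ball sum to at least $2/3$, and at most $\frac32\sum_x r_x$ centers are opened. $\square$

**Counting isolated points.** A *$(\Gamma,\beta,\eta,\Lambda)$-cover at radius $r$* consists of a positive integer $a$ and a finite family of cells $z$, each with sets $A_z\subseteq B_z\subseteq V$, such that:

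1. Every point lies in between $a$ and $2a$ of the sets $A_z$. Every $B_z$ has diameter at most $\Gamma r$.
2. If $\mathrm{dist}(x,y)\le r$, at most $\eta a$ cells have $x\in A_z$ and $y\notin B_z$. If $\mathrm{dist}(x,y)\le2r/\beta$, no cell does.
3. Every ball of radius $r/\beta$ meets at most $\Lambda a$ of the sets $B_z$.

Let $\Gamma\ge2$, $\beta\ge1$ and $L=\lceil\log_2(2\Gamma N)\rceil+1$. Suppose we have such a cover, with $\eta\le1/(\beta L)$, at each radius $r=2^{-i}$ for $0\le i<L$. By replicating cells we may assume that $a$ is the same at all radii.

For each $r$, let $P_r$ contain each point of $V$ with probability $r$, five-wise independently. Define the counters

$$u(r,z):=|X\cap P_r\cap A_z|+2\,|X\cap P_r\cap(B_z\setminus A_z)|.$$

A counter equals $1$ exactly when $B_z$ holds a single sampled point of $X$ and that point lies in $A_z$. Let $aZ$ be the number of counters equal to $1$, and let $aH$ be the number of nonzero counters.

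**Lemma 2.3.** *We have*

$$\frac{\mathrm{OPT}}{20\Gamma}\le\mathbb EZ\le242\,\mathrm{OPT},\qquad \mathbb EZ^2\le8(\beta L\,\mathrm{OPT})^2,\qquad \mathbb EH\le\Lambda\beta L\,\mathrm{OPT}.$$

*Proof.* Fix an optimal solution and a radius $r$. Group the points that are within $r/\beta$ of their center according to that center. Make every other point of $X$ a singleton group. The number of these singletons is at most $\beta/r$ times the connection cost.

Let $G_r$ be the number of centers plus the number of sampled singletons. It bounds the number of groups that meet $P_r$. Its mean and variance are at most $\beta\,\mathrm{OPT}$. Since $\mathrm{OPT}\ge1$, we get $\mathbb EG_r^2\le2(\beta\,\mathrm{OPT})^2$.

By property 3, radius $r$ contributes at most $\Lambda G_r$ to $H$. If $u(r,z)=1$ because of the point $x$, then $B_z$ contains the whole group of $x$ by property 2. So $x$ is the only sampled point of its group. There are at most $G_r$ such points, and radius $r$ contributes at most $2G_r$ to $Z$. This proves the last two bounds.

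To bound $\mathbb EZ$ from below, fix $x\in X$ and take the radius with $\Gamma r<r_x\le2\Gamma r$. If $x\in A_z$, then $|B_z\cap X|<1/(\Gamma r)\le1/(2r)$. So $x$ is the only sampled point of $B_z\cap X$ with probability at least $r/2\ge r_x/(4\Gamma)$. Summing over $z$ and $x$ and applying Lemma 2.2 gives the bound.

To bound $\mathbb EZ$ from above, consider the contribution of a fixed $x$. The radii $r<4r_x$ contribute at most $\sum 2r\le16r_x$.

Now let $r\ge4r_x$. The set $B(x,r_x)\cap X$ has at least $1/r_x\ge4$ points. Call a cell with $x\in A_z$ *bad* for $x$ if $B_z$ misses more than half of them. By property 2, at most $2\eta a$ cells are bad for $x$. Over all points and radii, bad cells therefore contribute at most $\sum_r2\eta\,\mathbb EG_r\le2\,\mathrm{OPT}$.

Any other cell with $x\in A_z$ has at least $1/(4r_x)$ points of $X\setminus\{x\}$ in $B_z$. Given that $x$ is sampled, these are sampled four-wise independently, and the expected number sampled is some $\lambda\ge r/(4r_x)\ge1$. By the fourth moment inequality, the probability that none is sampled is at most

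$$(\lambda+3\lambda^2)/\lambda^4\le64r_x^2/r^2.$$

These cells contribute at most $\sum_{r\ge4r_x}128r_x^2/r\le64r_x$. In total, $\mathbb EZ\le80\sum_xr_x+2\,\mathrm{OPT}\le242\,\mathrm{OPT}$. $\square$

**Lemma 2.4.** *Given such covers, with cell names of $w$ bits, there is a one-pass $O(\Gamma)$-approximation that uses $\Lambda\cdot\mathrm{poly}(\Gamma,\beta,w,\log N)$ bits.*

*Proof.* Take $O(\Gamma^2\beta^2L^2)$ independent copies of the samples, storing only their seeds. Let $\bar Z$ and $\bar H$ be the averages over the copies. By the inequalities of Chebyshev and Markov, with probability $0.9$ we have $\bar Z\in[\frac12\mathbb EZ,2\mathbb EZ]$ and $\bar H\le20\Lambda\beta L\,\mathrm{OPT}$. In that case, at least a $1/(800\Lambda\Gamma\beta L)$ fraction of the nonzero counters equal $1$.

Regard all counters as one vector. Each stream update changes this vector additively, and we keep only the sketches of (F1) for it. Using $O(\Lambda\Gamma\beta L)$ independent samples and one estimate of the support size, we estimate $\bar Z$ within a constant factor with probability $0.9$. We multiply the estimate by a suitable $\Theta(\Gamma)$ and output it. $\square$

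**Cells in general metrics.** Here we grow a ball around each point until its size increases slowly.

**Lemma 2.5.** *For every integer $t\ge1$ and every $r>0$, every $N$-point metric has an $(8t,2,0,\Lambda)$-cover at radius $r$ with $\Lambda=2t(1+\log_2N)N^{1/t}$.*

*Proof.* For $x\in V$, let $j(x)$ be the least $j\in\{0,\dots,t-1\}$ with

$$|B(x,4(j+1)r)|\le N^{1/t}|B(x,4jr)|.$$

It exists because no ball has more than $N$ points. Let $\ell(x)=\lfloor\log_2|B(x,4j(x)r)|\rfloor$ and $a=2^{\lfloor\log_2N\rfloor}$. For each $z\in V$ and each pair $(j,\ell)$, take $a/2^\ell$ copies of the cell

$$A=\{x: j(x)=j,\ \ell(x)=\ell,\ \mathrm{dist}(x,z)\le4jr\},\qquad B=\{y:\mathrm{dist}(y,A)\le r\}.$$

Properties 1 and 2 follow from the definitions.

For property 3, fix a ball $B(o,r/2)$ and a pair $(j,\ell)$. If a cell of this type meets the ball, its set $A$ has a point within $3r/2$ of $o$. Fix one such point $x_0$. Every cell of this type that meets the ball then has $z\in B(x_0,4jr+3r)$. There are at most $N^{1/t}2^{\ell+1}$ such $z$, and so at most $2aN^{1/t}$ such cells. Summing over $(j,\ell)$ finishes the proof. $\square$

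**Cells in Euclidean space.** We use pairs of concentric balls. A fixed short displacement is nearly orthogonal to the direction of a typical center, so the outer ball can be only slightly larger than the inner one.

**Lemma 2.6.** *For $\alpha\ge2$, $\eta\in(0,1)$ and $r>0$, every finite $V\subset\mathbb Z^d$ has a $(6\alpha,d,\eta,\Lambda)$-cover at radius $r$ with $\Lambda=e^{7+d/\alpha^2}/\eta$.*

*Proof.* Put $\kappa=r/d$, $R=\alpha r$, $R_1=R+\kappa$, and

$$t=\min\Big\{1,\sqrt{2\ln(e^2/\eta)/d}\Big\},\qquad R_2=R_1\sqrt{1+\alpha^{-2}+2t/\alpha}.$$

Let $\gamma=1/\lceil\sqrt d/\kappa\rceil$. For $z\in\gamma\mathbb Z^d$, let $A_z$ and $B_z$ consist of the points of $V$ within distance $R$ and $R_2+\kappa$ of $z$, respectively. Discard the cells with $B_z$ empty.

Let $a$ be the number of lattice points within $R$ of the origin. Every point of $V$ lies in exactly $a$ sets $A_z$, and $R_2+\kappa\le3R$. This gives property 1.

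Associate with each lattice point the cube of side $\gamma$ centered at it, which lies within distance $\kappa$ of that point. Then $a\gamma^d$ is at least the volume of a ball of radius $R-\kappa$. Note that $R-\kappa\ge r$.

For property 2, let $\|x-y\|\le r$, $x\in A_z$ and $y\notin B_z$. Every $w$ in the cube of $z$ has $\|x-w\|\le R_1$ and $\|y-w\|>R_2$. Since $R_2^2\ge R_1^2+r^2+2tR_1r$, expanding $\|y-w\|^2$ gives

$$\langle x-w,\,y-x\rangle>tR_1r.$$

This is impossible if $t=1$. Otherwise, by (F2), such $w$ fill at most an $\eta/e^2$ fraction of the ball of radius $R_1$ around $x$. As $(R_1/(R-\kappa))^d\le e^2$, there are at most $\eta a$ such cells. The second part of property 2 holds because $R+2\kappa\le R_2+\kappa$.

For property 3, suppose $B_z$ meets a ball of radius $\kappa$. Then the cube of $z$ lies within $R_2+3\kappa$ of that ball's center. The number of such cells, divided by $a$, is at most

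$$\Big(\frac{R_2}{R_1}\Big)^d\Big(\frac{R+4\kappa}{R-\kappa}\Big)^d\le\exp\Big(\frac d{2\alpha^2}+\frac{dt}\alpha+5\Big)\le\exp\Big(\frac d{\alpha^2}+\frac{dt^2}2+5\Big)\le\Lambda.\qquad\square$$

*Proof of Theorem 2.1.* We may assume $\alpha\le\log_2N$. Part (a) follows from Lemmas 2.4 and 2.5 with $t=\lceil\alpha\rceil$.

For (b), we have $N=\Delta^d$. If $f\le1$ then $\mathrm{OPT}=f|X|$, and if $f\ge N\Delta\sqrt d$ then $\mathrm{OPT}\in[f,2f]$. In the remaining case, apply Lemma 2.6 at the radii $f2^{-i}$, with parameter $2\alpha$ and $\eta=1/(dL)$. Cell names have $\mathrm{poly}(d\log\Delta)$ bits, so Lemma 2.4 gives space $2^{d/\alpha^2}\mathrm{poly}(d\log\Delta)$.

For the bound in terms of $n\le N$, first multiply each point by a stored $\pm1$ matrix from (F3), and rescale $f$ accordingly. The images are integer points in dimension $O(\log n)$. With probability $0.99$, the optimum of the final set is preserved within a factor of two. The counters depend only on the final set, so the same analysis applies, with a large constant multiple of $\alpha$ as the parameter. $\square$

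## 3 A Matching Lower Bound

We now show that both exponents in Theorem 2.1 are optimal up to constant factors.

**Theorem 3.1.** *There is a constant $c_0>0$ with the following property. Let $p\in\{1,2\}$, let $d$ be sufficiently large, and let $1\le\alpha\le d$. There are a set $V\subseteq[2^d]^d$ of at most $4^d$ points and an opening cost $f$ such that, under the $\ell_p$ distance, every one-pass $\alpha$-approximation uses at least*

$$c_0\,\alpha^{-2}\,2^{c_0d/\alpha^p}$$

*bits. This holds even if the algorithm has free access to a random string, each point is inserted at most once, and all insertions precede all deletions.*

The case $p=2$ is the Euclidean bound. For general metrics, take $p=1$ and $d=\lfloor\frac12\log_2N\rfloor$, and pad $V$ to $N$ points.

The hard instance hides many small clusters in a hypercube, each split across $q$ phases of the stream. Each phase inserts a pile of random height at every vertex. The deletions then remove everything except the hidden points and the piles at a few random vertices, which we call a *mask*. A pile is cheap to serve, but its unknown height spoils any global statistic that the algorithm has kept. We show that what survives behaves like a view of a small set of vertices. By (F4), a small set rarely contains two points of one cluster.

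**The effect of a random mask.** Let $Q=\{0,1\}^D$, with uniform measure $\mu$. Let $M\ge2$ and $m\ge3$ be integers with $m^2\le|Q|$. Densities and norms on products of $\mathbb Z_M$ are taken with respect to the uniform probability measure.

Let $g$ be the density of a random vector $Y\in\mathbb Z_M^Q$, and suppose that $g\le e^b$ for some $b\ge1$. For $W\subseteq Q$, let $g_W$ be the average of $g$ over the coordinates in $W$. It is the density of $Y$ after those coordinates are resampled uniformly.

A *random mask* is a uniform $\ell$-element subset $W$ of $Q$, where $\ell$ is uniform in $\{m,\dots,2m-1\}$. Given $W$, the function $h=\sqrt{g_W}$ has unit $L^2$ norm. So we can draw a frequency $\theta\in\mathbb Z_M^Q$ with probability $|\hat h(\theta)|^2$. Define the random set

$$\Sigma:=\{v\in Q:\theta_v\ne0\}.$$

The key lemma says that this set is small.

**Lemma 3.2.** $\mathbb E_{W,\theta}\,\mu(\Sigma)^2\le11b^2/m^2$.

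*Proof.* The left side is the probability that two independent uniform vertices both lie in $\Sigma$. They coincide with probability at most $1/m^2$, and $\Sigma$ is disjoint from $W$. So it suffices to prove $\Pr[u,v\in\Sigma]\le10b^2/m^2$, where $u,v$ are distinct uniform vertices outside $W$.

Let $\partial_u$ be the identity minus the averaging operator on coordinate $u$. It is the orthogonal projection onto the frequencies with $\theta_u\neq0$. Hence

$$\Pr[u,v\in\Sigma\mid W,u,v]=\|\partial_u\partial_vh\|_2^2.$$

Put $U=W\cup\{u,v\}$, and let $y$ be the restriction of $Y$ to $Q\setminus U$. It has density $g_U$. Let $\varphi$ be the conditional density of $(Y_u,Y_v)$ given $y$. For $w\in U$, let $\varphi_w$ be the conditional density of $Y_w$ given $y$, and let $\kappa_w=\mathrm{KL}(\varphi_w\|1)$. Since $g_W=g_U(y)\varphi$, we have

$$\|\partial_u\partial_vh\|_2^2=\mathbb E_y\|\partial_u\partial_v\sqrt\varphi\|_2^2.$$

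We use the standard inequality $\|\sqrt\psi-\sqrt{\psi'}\|_2^2\le\mathrm{KL}(\psi\|\psi')$ for densities. It gives $\|\partial_w\sqrt{\varphi_w}\|_2^2\le\|\sqrt{\varphi_w}-1\|_2^2\le\kappa_w$. Comparing $\sqrt\varphi$ with $\sqrt{\varphi_u}\otimes\sqrt{\varphi_v}$, it also gives

$$\|\partial_u\partial_v\sqrt\varphi\|_2^2\le2\,\mathrm{KL}(\varphi\|\varphi_u\otimes\varphi_v)+2\kappa_u\kappa_v.$$

Averaging over $y$, we obtain

$$\|\partial_u\partial_vh\|_2^2\le2\,I(Y_u;Y_v\mid Y_{Q\setminus U})+2\,\mathbb E_y[\kappa_u\kappa_v].\tag{1}$$

*The first term.* Let $J_\ell$ be the average of $\mathrm{KL}(g_W\|1)$ over all $\ell$-element sets $W$. This sequence is nonincreasing and lies in $[0,b]$. Expanding mutual information into entropies shows that

$$\mathbb E\big[I(Y_u;Y_v\mid Y_{Q\setminus U})\ \big|\ |W|=\ell\big]=J_\ell-2J_{\ell+1}+J_{\ell+2}.$$

The same identity holds for a uniform $\ell$-element set with any $0\le\ell\le|Q|-2$. Its left side is nonnegative, so the differences $J_\ell-J_{\ell+1}$ are nonincreasing. In particular $J_m-J_{m+1}\le b/m$. The sum of the right side over $m\le\ell<2m$ telescopes to at most $J_m-J_{m+1}$. So the mutual information in (1) has mean at most $b/m^2$.

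*The second term.* Condition on $U$ and $y$. The pair $(u,v)$ is then a uniform ordered pair of distinct elements of $U$, and $|U|\ge m+2$. The conditional density of $Y_U$ is at most $e^b/g_U(y)$. By subadditivity of entropy,

$$\sum_{w\in U}\kappa_w\le b+\ln^+\frac1{g_U(y)},$$

where $\ln^+=\max(\ln,0)$. Because $y$ has density $g_U$ and $x\ln^2x\le1$ on $[0,1]$, the last term has second moment at most $1$. Therefore

$$\mathbb E[\kappa_u\kappa_v]\le\frac1{m^2}\,\mathbb E\Big(\sum_{w\in U}\kappa_w\Big)^2\le\frac{(b+1)^2}{m^2}\le\frac{4b^2}{m^2}.$$

Substituting both bounds into (1) gives $10b^2/m^2$. $\square$

**Hiding one point.** Let $e_v\in\mathbb Z_M^Q$ be the unit vector of $v$, and let $\nu$ be a distribution on $Q$. Draw a random mask $W$, then $Y'\sim g_W$, and independently $v\sim\nu$. Let $P_\nu$ be the law of $(W,Y'-e_v)$. For measures, $\|\cdot\|_1$ denotes the total mass norm, so the distance between two laws is twice their total variation distance. Let $\nu_c$ and $\delta$ be as in (F4).

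**Lemma 3.3.** $\mathbb E_{c\sim\mu}\|P_{\nu_c}-P_\mu\|_1^2\le3000\,b^2/m^{1+\delta}$.

*Proof.* Let $P_0$ be the law of $(W,Y')$. Fix $W$ and write $\xi_v(y)=h(y+e_v)-h(y)$. Then

$$g_W(y+e_v)-g_W(y)=2h(y)\xi_v(y)+\xi_v(y)^2.$$

The Fourier coefficient of $\xi_v$ at $\theta$ is $(e^{2\pi i\theta_v/M}-1)\hat h(\theta)$. The multiplier has modulus at most $2$, and it vanishes when $\theta_v=0$. By Parseval's identity,

$$\|\mathbb E_{v\sim\nu}\xi_v\|_2^2\le4\,\mathbb E_\theta\,\nu(\Sigma)^2,\qquad \mathbb E_{v\sim\nu}\|\xi_v\|_2^2\le4\,\mathbb E_\theta\,\nu(\Sigma).$$

Using Cauchy–Schwarz with $\|h\|_2=1$, and averaging over $W$, we get

$$\|P_\nu-P_0\|_1\le\mathbb E_W\Big[2\|\mathbb E_v\xi_v\|_2+\mathbb E_v\|\xi_v\|_2^2\Big]\le8\big(\mathbb E_{W,\theta}\,\nu(\Sigma)^2\big)^{1/2}.$$

Now (F4), Jensen's inequality and Lemma 3.2 give

$$\mathbb E_c\|P_{\nu_c}-P_0\|_1^2\le64\,\mathbb E\,\mu(\Sigma)^{1+\delta}\le64\,(11b^2/m^2)^{(1+\delta)/2}\le704\,b^2/m^{1+\delta}.$$

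Finally, $P_\mu=\mathbb E_cP_{\nu_c}$, so by convexity $\|P_\mu-P_0\|_1^2$ obeys the same bound. The triangle inequality loses a factor of at most $4$. $\square$

**Hiding many clusters.** Consider an array of vertices $v_{j,t}\in Q$, for $j\in[K]$ and $t\in[q]$, with independent rows.

- In the *null* case, all entries are independent and uniform.
- In the *planted* case, row $j$ draws a uniform center $c_j$, and then draws its entries independently from $\nu_{c_j}$.

Let $x^t_v$ be the number of rows $j$ with $v_{j,t}=v$. Let $Y^1,\dots,Y^q\in\mathbb Z_M^Q$ have densities at most $e^b$, and let $W^1,\dots,W^q$ be random masks. These vectors, the masks and the array are mutually independent. The *view* consists of the masks and of the values $(Y^t_v-x^t_v)\bmod M$ for all $t$ and all $v\notin W^t$.

**Lemma 3.4.** *The laws of the view in the two cases are at $\|\cdot\|_1$-distance at most $1500\,Kq^2b^2/m^{1+\delta}$.*

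*Proof.* Change the rows from null to planted one at a time. In each step, the other rows only subtract an independent random vector from $(Y^1,\dots,Y^q)$, which cannot increase the distance. So it suffices to treat $K=1$.

Write $P^t_c$ and $P^t$ for the laws $P_{\nu_c}$ and $P_\mu$ built from the density of $Y^t$. Put $a_t(c)=\|P_c^t-P^t\|_1$. The view is a function of a sample from $\mathbb E_c\bigotimes_tP^t_c$ in the planted case, and the same function of a sample from $\bigotimes_tP^t$ in the null case. We have

$$\mathbb E_c\bigotimes_tP^t_c-\bigotimes_tP^t=\sum_{t=1}^q\mathbb E_c\Big[\Big(\bigotimes_{i<t}P_c^i-\bigotimes_{i<t}P^i\Big)\otimes(P^t_c-P^t)\otimes\bigotimes_{i>t}P^i\Big].$$

This is the usual telescoping sum, except that we have subtracted $\bigotimes_{i<t}P^i$ in the first factor. The subtraction changes nothing, because $\mathbb E_c(P^t_c-P^t)=0$.

The first factor has norm at most $\sum_{i<t}a_i(c)$. So the distance is at most $\sum_{i<t}\mathbb E_c[a_i(c)a_t(c)]$, summed over all pairs $i<t$. By Cauchy–Schwarz and Lemma 3.3, each of these $\binom q2$ terms is at most $3000b^2/m^{1+\delta}$. $\square$

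**From clusters to streams.** It remains to make the view the only thing that the algorithm learns about the array.

*Proof of Theorem 3.1.* Set

$$D=d-1,\quad m=\lfloor2^{D/50}\rfloor,\quad q=\lceil2000\alpha\rceil,\quad\delta=q^{-p},\quad K=mq,\quad M=100Kq.$$

For large $d$ we have $q\le m$. For $v\in Q$ and $t\in[q]$, the *pile* $(v,t)$ is the sequence of points

$$\big(\mathbf 1+M^2v,\ (t-1)M+i\big)\in\mathbb Z^{D}\times\mathbb Z,\qquad i=1,\dots,M.$$

Let $V$ be the union of all piles. Since $M\le100m^3$, we have $V\subseteq[2^d]^d$ and $|V|\le4^d$ for large $d$. Let $f=M^2(D/4)^{1/p}$, so that $f\ge M^2$.

*The stream.* Draw the array and the masks as above. Independently, draw $Y^1,\dots,Y^q$ uniformly from $\{0,\dots,M-1\}^Q$.

1. In phase $t=1,\dots,q$, insert the first $Y^t_v$ points of each pile $(v,t)$.
2. After all phases, for each $t$ and each $v\notin W^t$, delete the first $(Y^t_v-x^t_v)\bmod M$ points of pile $(v,t)$.

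Within each step, the updates follow a fixed order. Call the outcome *valid* if $Y^t_v\ge x^t_v$ for all $t$ and $v$. This fails with probability at most $Kq/M=0.01$. In a valid outcome the stream is legal, an unmasked pile retains exactly $x^t_v$ points, and a masked pile retains at least that many. We let the algorithm act arbitrarily, within its space, on illegal streams.

*The null case.* By Hoeffding's inequality, some two entries of the array are within Hamming distance $D/4$ with probability at most

$$(Kq)^2e^{-D/8}\le m^6e^{-D/8}\le0.01.$$

So with probability at least $0.98$, the outcome is valid and

$$X\text{ contains }Kq\text{ points at pairwise distance greater than }f.\tag{2}$$

The balls of radius $f/2$ around these points are disjoint. For each ball, either it contains a center or its point pays at least $f/2$. Hence $\mathrm{OPT}\ge Kqf/2\ge1000\alpha Kf$.

*The planted case.* Suppose the outcome is valid. Open one center in each nonempty masked pile. There are at most $2K$ such piles, and each is served at connection cost at most $M^2\le f$.

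For each row $j$, also open a center in pile $(v_{j,1},1)$. The points left in unmasked piles correspond to distinct entries $(j,t)$ of the array. The point of entry $(j,t)$ is within

$$M^2\|v_{j,t}-v_{j,1}\|_1^{1/p}+qM$$

of the center of row $j$. The terms $qM$ sum to at most $Kq^2M\le Kf$. The first term has unconditional mean at most $M^2(2\delta D)^{1/p}\le8f/q$. By Markov's inequality, its sum over all entries exceeds $800Kf$ with probability at most $0.01$. So with probability at least $0.98$, the outcome is valid and

$$\text{some }S\subseteq X\text{ has }|S|\le3K\text{ and }\sum_{x\in X}\mathrm{dist}(x,S)\le803Kf.\tag{3}$$

In this case $\mathrm{OPT}\le806Kf$.

*The space bound.* Take an $\alpha$-approximation with $s\ge1$ bits, and accept if its output is at most $806\alpha Kf$. We accept with probability at least $0.65$ in the planted case and at most $0.35$ in the null case. Fix all of the algorithm's random choices so that the gap remains at least $0.3$. No update occurs twice, so the coins for each possible update can be fixed in advance.

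Let $\pi_t$ be the memory state after phase $t$. The transcript $\pi=(\pi_1,\dots,\pi_q)$ depends only on $Y^1,\dots,Y^q$. It is therefore independent of the array and the masks, and it has the same law in both cases.

The state $\pi_t$ is a function of $\pi_{t-1}$ and $Y^t$. So, given $\pi$, the vectors $Y^t$ remain independent, and $Y^t$ is uniform on a set of measure $\Pr[\pi_t\mid\pi_{t-1}]$. There are at most $2^s$ states, so this measure is below $2^{-s}/(100q)$ with probability at most $1/(100q)$. Thus, with probability at least $0.99$, all $q$ conditional densities are at most $e^b$, where

$$b=\ln(100q\,2^s)\le s\sqrt q.$$

For at least one transcript with this property, the conditional acceptance probabilities differ by at least $1/4$. Fix such a transcript. The view determines the deletions, and hence the output. Lemma 3.4 now gives

$$\frac12\le\frac{1500\,Kq^2b^2}{m^{1+\delta}}\le\frac{1500\,q^4s^2}{m^\delta}.$$

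Therefore $s\ge m^{\delta/2}/(55q^2)$. Since $q\le2001\alpha$, $\delta=q^{-p}$ and $m\ge2^{d/100}$, the theorem follows. $\square$

## 4 $k$-Median and Minimum Spanning Tree

The last part of the proof applies to any algorithm that distinguishes (2) from (3). This gives bounds for other objectives.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, and on the same set $V$, the same space bound holds for one-pass algorithms that solve either of the following with probability $2/3$:*

- *for suitable given $k$ and $C$, distinguish sets with $k$-median cost at most $C$ from sets whose cost exceeds $\alpha C$ even with $\lfloor\alpha k\rfloor$ centers;*
- *approximate the weight of a minimum spanning tree of $X$ within a factor $\alpha$.*

*Proof.* For $k$-median, take $k=3K$ and $C=803Kf$. Under (3), the cost is at most $C$. Under (2), any $\lfloor\alpha k\rfloor$ centers leave a cost of at least $(Kq-3\alpha K)f/2>\alpha C$.

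For spanning trees, note that $V$ has diameter at most $5f$. Under (3), joining each point to $S$ and then joining the points of $S$ costs at most $818Kf$. Under (2), the separated points have a minimum spanning tree of weight at least $(Kq-1)f$. A spanning tree of $X$ has at least half this weight, which exceeds $818\alpha Kf$. $\square$
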